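# Variance Reduction without Smoothness: The Oracle Complexity of Finite-Sum Games and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning problems are convex–concave games whose payoff is an average of $n$ non-smooth functions of $d$ variables. Stochastic subgradient methods solve such a game to accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ component queries, and cutting-plane methods use $\tilde O(nd)$. Existing variance reduction methods are faster, but they require smooth components or proximal oracles. We introduce a variance-reduced centroid method (VRC) that requires neither and uses $\tilde O(d+\sqrt n/\varepsilon)$ queries. It applies to every finite sum of bounded monotone operators, continuous or not. We also prove a lower bound against all randomized algorithms in every dimension. Together, these results show that the complexity is
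$$\tilde\Theta\big(\min\{\varepsilon^{-2},\ d+\sqrt n/\varepsilon,\ nd\}\big)$$
for all $n$ and $d$ and all $\varepsilon$ below an absolute constant. Finally, we extend the method to the zeroth-order setting.

## 1 Introduction

Convex–concave games arise in robust learning, constrained risk minimization and structured prediction. Their payoffs usually average over data, and they often contain hinge losses, norms or maxima. This paper studies the problem
$$\min_{u\in\mathcal U}\max_{v\in\mathcal V}\ f(u,v)=\frac1n\sum_{i=1}^nF_i(u,v),\tag{1.1}$$
where each $F_i$ is convex–concave and Lipschitz, and $\mathcal X=\mathcal U\times\mathcal V\subset\mathbb R^d$. We scale the problem so that $\mathcal X$ has diameter at most one and subgradients have norm at most one. A *query* names an index $i$ and a point of $\mathcal X$, and returns a subgradient of $F_i$ there. We count the queries needed to reach duality gap $\varepsilon$.

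Two classical methods apply. Stochastic mirror descent samples one component per step and uses $O(\varepsilon^{-2})$ queries [1, 2]. Cutting-plane methods use $\tilde O(d)$ subgradients of $f$ [3, 4], and hence $\tilde O(nd)$ queries.

For smooth components, variance reduction improves on both. Alacaoglu and Malitsky [5] obtain $O(n+\sqrt nL/\varepsilon)$ queries when the gradients are $L$-Lipschitz. For non-smooth minimization, Woodworth and Srebro [6] obtain $\tilde O(n+\sqrt n/\varepsilon)$, but each of their queries solves a proximal problem exactly. With subgradients alone the usual argument fails, because a stored subgradient can be far from a fresh one even at an arbitrarily close point.

This leaves two questions. Can variance reduction beat $\min\{\varepsilon^{-2},nd\}$ for (1.1) with only subgradients? What is the optimal complexity as a function of $n$, $d$ and $\varepsilon$? To our knowledge both were open. We answer them up to logarithmic factors.

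- We give an algorithm that uses $\tilde O(d+\sqrt n/\varepsilon)$ queries. It keeps one log-concave distribution over the solution and the control variates together. Every additional query to a difficult component is paid for by a loss of mass of this distribution.
- We prove that random bilinear games require $\tilde\Omega(\min\{\sqrt n/\varepsilon,nd\})$ queries when $\varepsilon$ is below $n^{-1/2}$. The proof makes no linear-span assumption and does not need a dimension polynomial in $n$.
- We extend the algorithm to function-value oracles, where it uses $\tilde O(d^2+d\sqrt n/\varepsilon)$ evaluations.

### 1.1 Our results

The complexity of (1.1) is, up to logarithmic factors,
$$M(n,d,\varepsilon)=\min\{\varepsilon^{-2},\ d+\sqrt n/\varepsilon,\ nd\}.$$
Table 1 compares the bounds. At $\varepsilon=(nd)^{-1/2}$, for example, both classical methods cost about $nd$ queries, whereas the optimal cost is about $d+n\sqrt d$.

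**Table 1.** Query complexity of finite-sum convex–concave games.

| Method | Components | Queries |
|---|---|---|
| Stochastic mirror descent [1, 2] | non-smooth | $O(\varepsilon^{-2})$ |
| Cutting planes [3, 4] | non-smooth | $\tilde O(nd)$ |
| Variance-reduced extragradient [5] | $L$-smooth | $O(n+\sqrt nL/\varepsilon)$ |
| VRC (Theorem 3.2) | non-smooth | $\tilde O(d+\sqrt n/\varepsilon)$ |
| Lower bound (Theorem 4.2) | non-smooth | $\tilde\Omega(M(n,d,\varepsilon))$ |

**Variational inequalities.** The same characterization holds for sums of bounded monotone operators.

**Cost model.** We count oracle queries only. Like the center-of-gravity method, VRC computes exact centroids of explicit log-concave densities, and we do not bound its arithmetic cost.

### 1.2 Other related work

Balamurugan and Bach [7] and Carmon et al. [8] developed variance reduction for smooth and bilinear saddle problems. Han, Xie and Zhang [9] proved finite-sum minimax lower bounds for algorithms obeying a span condition. The lower bounds of [6] hold for all randomized algorithms, but in a dimension that grows polynomially with $n$ and $1/\varepsilon$. Dong et al. [10] improved cutting planes for non-smooth sums whose terms each depend on few coordinates. For dense terms their bound is $\tilde O(nd)$.

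Our algorithm borrows several ideas. Multipliers that sum to zero, and cuts derived from monotonicity, appear in partial inverses and projective splitting [11, 12]. Our cuts come from the affine pieces of the Fitzpatrick function [13]. Updating one multiplier at a time by an implicit step is the idea of Point-SAGA [14]. Gaussian-weighted centroids were used for chasing convex bodies [15]. The outer loop is recursive regularization [16, 17].

The closest predecessor of our lower bound is the theorem of Braverman et al. [18] on matrix–vector queries to a single Wishart matrix. It uses the fact that an unqueried random block remains. For a sum, different components are queried in different subspaces, so the existence of such a block has to be proved. Our Lemma C.1 does this and is a quantitative relative of Flanders' theorem [19]. We also use the random-direction test for small singular values from [20].

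Section 2 fixes notation. Section 3 presents the algorithm and its guarantees, Section 4 states the lower bounds, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $[n]=\{1,\dots,n\}$. Logarithms are natural.

**Assumption 2.1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter at most $1$. Each set-valued map $\mathcal G_i$ on $\mathcal X$ has a closed graph and nonempty convex values contained in the unit ball. It is monotone: $\langle g-g',x-x'\rangle\ge0$ for all $g\in\mathcal G_i(x)$ and $g'\in\mathcal G_i(x')$.

Put $\mathcal G=\frac1n\sum_i\mathcal G_i$. In problem (1.1), each $F_i$ is convex–concave on a neighborhood of $\mathcal X$, and $\mathcal G_i=\partial_uF_i\times\partial_v(-F_i)$ is bounded by $1$ there. Minimization is the case in which $v$ is absent.

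A query $(i,z)$ returns an element of $\mathcal G_i(z)$. Our analysis needs only a *$\delta$-answer*, meaning a vector $g$ with
$$\|g\|\le1,\qquad\langle g-g',z-x\rangle\ge-\delta\quad\text{for all }x\in\mathcal X,\ g'\in\mathcal G_i(x).$$

**Definition 2.1.** The duality gap and the variational gap of $\hat x=(\hat u,\hat v)$ are
$$\mathrm{Gap}(\hat x)=\max_vf(\hat u,v)-\min_uf(u,\hat v),\qquad\mathrm{Gap}_{\rm VI}(\hat x)=\sup_{x\in\mathcal X,\ g\in\mathcal G(x)}\langle g,\hat x-x\rangle .$$
Let $\mathcal Q(n,d,\varepsilon)$ be the least query budget with which a randomized algorithm achieves $\mathrm{Gap}\le\varepsilon$ with probability at least $2/3$ on every instance of (1.1).

**Lemma 2.1** (standard facts).

1. (Grünbaum; see [21].) Under a log-concave density, every closed halfspace containing the centroid has probability at least $1/e$.
2. (Prékopa; see [21].) Marginals of log-concave functions are log-concave.
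3. (Gibbs variational inequality.) $\log\mathbb E_\pi e^H\ge\mathbb E_QH-\mathrm{KL}(Q\|\pi)$.
4. (Talagrand's transport inequality; see [22].) Suppose $\pi$ is $1$-strongly log-concave for some Euclidean norm. Then the squared distance between the means of $\nu$ and $\pi$, in that norm, is at most $2\,\mathrm{KL}(\nu\|\pi)$.

**Lemma 2.2.** Let $\mu>0$ and $c\in\mathcal X$. There exist $x^*\in\mathcal X$ and $g_i^*\in\mathcal G_i(x^*)$, with average $g^*$, such that
$$\langle g^*+\mu(x^*-c),z-x^*\rangle\ge0\qquad\text{for all }z\in\mathcal X.\tag{2.1}$$
The vectors $y_i^*=g_i^*-g^*$ satisfy $\sum_iy_i^*=0$ and $\|y^*\|^2:=\sum_i\|y_i^*\|^2\le n$. Every $\delta$-answer $g$ to a query $(i,z)$ satisfies
$$\langle g+\mu(z-c)-y_i^*,\ z-x^*\rangle\ge\mu\|z-x^*\|^2-\delta.\tag{2.2}$$

## 3 Variance reduction via centroids

VRC works in stages, each of which approximately solves one regularized problem (2.1). A stage treats $x^*$ and the ideal control variates $y^*$ as a single unknown $\theta=(x,y)$ in
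$$\Theta=\mathcal X\times Y,\qquad Y=\Big\{y\in(\mathbb R^d)^n:\ \sum\nolimits_iy_i=0\Big\}.$$
Its inputs are points $x_0,c\in\mathcal X$, numbers $\mu,R\in(0,1]$ and $\sigma>0$, and an integer $T\ge1$. Set
$$\delta=\frac{\mu R^2}T,\qquad\Lambda=T+d\log\frac1\delta,\qquad\beta=\frac{\Lambda}{20R\sigma},\qquad\|(x,y)\|_\Theta^2=\Lambda\Big(\frac{\|x\|^2}{R^2}+\frac{\|y\|^2}{\sigma^2}\Big).$$

Let $\pi$ be the current distribution on $\Theta$, with mean $(w,\hat y)$. An answer $g$ to a query $(i,z)$ gives the *cut*
$$h(x,y)=\beta\big[\langle g+\mu(z-c)-y_i,\ z-x\rangle-\langle\hat y_i-y_i,\ w-x\rangle\big].\tag{3.1}$$
At $(x^*,y^*)$, the first inner product is controlled by (2.2). The second is a control variate: it has mean zero over a uniform index $i$. It also cancels the product $\langle y_i,x\rangle$, so $h$ is affine.

One cut may have very large variance under $\pi$. We therefore keep querying the same component and take the minimum $H$ of the cuts. For a cap $B$, let $\rho_{H,B}$ be the log-concave probability measure on $\Theta\times\mathbb R$ proportional to
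$$e^{2\lambda}\,\mathbb 1\{\lambda\le\min(H(\theta),B)\}\,\pi(d\theta)\,d\lambda .$$

> **Algorithm 1: Visit$(\pi,i)$**
>
> Set $H\equiv+\infty$ and $B=0$. Repeat:
> 1. Compute the centroid $(z,\tilde y,\bar\lambda)$ of $\rho_{H,B}$.
> 2. If $\bar\lambda\le B-2$, return $H$.
> 3. Query $(i,z)$, form the cut $h$ by (3.1), and set $H\leftarrow\min(H,h)$.
> 4. If $h(z,\tilde y)>\bar\lambda$, set $B\leftarrow B+1$.

The pair $(w,\hat y)$ in (3.1) stays fixed during a visit.

> **Algorithm 2: Stage$(x_0,c,\mu,R,\sigma,T)$**
>
> 1. Let $\pi_0\propto\exp(-\frac12\|(x-x_0,y)\|_\Theta^2)$ on $\Theta$.
> 2. For $t=0,\dots,T-1$: let $(w_t,\hat y_t)$ be the mean of $\pi_t$, draw $i_t$ uniformly from $[n]$, compute $H_t=\text{Visit}(\pi_t,i_t)$, and set $\pi_{t+1}\propto e^{H_t}\pi_t$.
> 3. Return $\bar w=\frac1T\sum_tw_t$.

> **Algorithm 3: VRC$(S,\sigma)$**
>
> 1. Choose $x_0=c_0\in\mathcal X$ and set $T=\lceil880\,\sigma2^S\rceil$.
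> 2. For $s=0,\dots,S-1$: set $x_{s+1}=\text{Stage}(x_s,c_s,2^{s-S},2^{-s},\sigma,T)$ and $c_{s+1}=(c_s+x_{s+1})/2$.
> 3. Return $x_S$.

### 3.1 Convergence analysis

The first theorem describes one stage. The proofs for this section are in Appendix B.

**Theorem 3.1.** Under Assumption 2.1, let $(x^*,y^*)$ be as in Lemma 2.2, and put $r=\|x_0-x^*\|$. Suppose that $\sigma\ge\max\{\|y^*\|,\mu R\}$ and that all queries receive $\delta$-answers. Then Algorithm 2 satisfies
$$\mathbb E\|\bar w-x^*\|^2\le\frac{20\sigma}{\mu RT}\,(10R^2+r^2),$$
and its expected number of queries is at most $\Lambda(63+6r^2/R^2)$.

**Theorem 3.2.** Under Assumption 2.1, let $\varepsilon\le1/2$, and let $S$ be the least positive integer with $(S+3)2^{-S}\le\varepsilon$. Algorithm 3 with $\sigma=\sqrt n$ achieves $\mathbb E\,\mathrm{Gap}_{\rm VI}(x_S)\le\varepsilon$, and for games also $\mathbb E\,\mathrm{Gap}(x_S)\le\varepsilon$. Its expected number of queries is
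$$O\Big(\frac{\sqrt n}\varepsilon\log^2\frac1\varepsilon+d\log\frac1\varepsilon\log\frac n\varepsilon\Big).$$
If $n=1$, the choice $\sigma=2^{-S}$ gives the same accuracy with $O(d\log^2(1/\varepsilon))$ expected queries.

We compare this with the classical methods in three ranges of accuracy, ignoring logarithms.

- For $\varepsilon\ge(n+d)^{-1/2}$, stochastic mirror descent is at least as good as VRC.
- For $1/(d\sqrt n)\ll\varepsilon\ll(n+d)^{-1/2}$, VRC improves on both classical methods. When $n\ge d$, it attains the rate $\sqrt n/\varepsilon$ known for $1$-smooth components.
- For $\varepsilon\le1/(d\sqrt n)$, it is best to treat the average as a single operator, at a cost of $nd$.

### 3.2 VRC with function values

**Theorem 3.3.** Suppose the functions in (1.1) are available only through exact values on a known neighborhood of $\mathcal X$. Then expected duality gap $\varepsilon$ can be reached with $\tilde O(d^2+d\sqrt n/\varepsilon)$ component evaluations in expectation.

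The derivative-free versions of the two classical methods cost $\tilde O(d/\varepsilon^2)$ and $\tilde O(nd^2)$. For $\varepsilon\le d^{-1/2}$, the term $d^2$ is necessary up to a logarithm [23]. We do not claim that the other term is optimal in this model.

## 4 Lower bounds

The bounds in this section hold even if a query also returns the value of $F_i$. The constants $c_0,C_0,\varepsilon_0>0$ are absolute and have not been optimized.

**Theorem 4.1.** If $\min\{d,1/(\sqrt n\varepsilon)\}\ge C_0\log(2n)$, then
$$\mathcal Q(n,d,\varepsilon)\ge c_0\min\{\sqrt n/\varepsilon,\ nd\}.$$
This holds already for bilinear games, with a linear term, on a product of two balls.

**Theorem 4.2.** For all $n,d\ge1$ and $0<\varepsilon\le\varepsilon_0$,
$$\Omega\Big(\frac{M(n,d,\varepsilon)}{\log(2n)}\Big)\le\mathcal Q(n,d,\varepsilon)\le O\Big(M(n,d,\varepsilon)\log^2\frac{nd}\varepsilon\Big).$$
The complexity of achieving $\mathrm{Gap}_{\rm VI}\le\varepsilon$ under Assumption 2.1 is also $\tilde\Theta(M(n,d,\varepsilon))$.

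## 5 Conclusion

We determined the randomized oracle complexity of non-smooth finite-sum games and monotone variational inequalities up to logarithmic factors. The variance-reduced rate $\sqrt n/\varepsilon$ needs neither smoothness nor a proximal oracle, provided one pays an additive $\tilde O(d)$. It remains open to attain this rate with inexpensive iterations, and to find the optimal number of function values.

## References

[1] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

[2] A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems*, 2011.

[3] A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.

[4] H. Jiang, Y. T. Lee, Z. Song, S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. *STOC*, 2020.

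[5] A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.

[6] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[7] P. Balamurugan, F. Bach. Stochastic variance reduction methods for saddle-point problems. *NeurIPS*, 2016.

[8] Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.

[9] Y. Han, G. Xie, Z. Zhang. Lower complexity bounds of finite-sum optimization problems: the results and construction. *JMLR*, 2024.

[10] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

[11] J. Spingarn. Partial inverse of a monotone operator. *Appl. Math. Optim.*, 1983.

[12] J. Eckstein, B. Svaiter. General projective splitting methods for sums of maximal monotone operators. *SIAM J. Control Optim.*, 2009.

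[13] S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.*, 1988.

[14] A. Defazio. A simple practical accelerated method for finite sums. *NeurIPS*, 2016.

[15] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

[16] Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.

[17] L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*, 2024.

[18] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[19] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.

[20] A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.

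[21] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[22] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[23] H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

[24] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

[25] G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*, 2017.

## Appendix A Technical lemmas

**Proof of Lemma 2.2.** On the product of $\mathcal X$ and $n$ unit balls, consider the map
$$(x,g_1,\dots,g_n)\mapsto\Big\{\mathrm{proj}_{\mathcal X}\Big(c-\frac1{\mu n}\sum\nolimits_ig_i\Big)\Big\}\times\prod\nolimits_i\mathcal G_i(x).$$
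Kakutani's theorem gives a fixed point, and the optimality condition of the projection is (2.1). Next, $\sum_i\|g_i^*-g^*\|^2\le\sum_i\|g_i^*\|^2\le n$. Finally, the left side of (2.2) equals
$$\langle g-g_i^*,z-x^*\rangle+\mu\|z-x^*\|^2+\langle g^*+\mu(x^*-c),z-x^*\rangle .$$
The first term is at least $-\delta$, and the last is nonnegative. ∎

The next lemma lets us remove the cap at the end of a visit.

**Lemma A.1.** Let $\phi:\mathbb R\to[0,1]$ be nonincreasing, log-concave and not identically zero. Suppose the density proportional to $e^{2\lambda}\phi(\lambda)$ on $(-\infty,B]$ has mean at most $B-2$. Then
$$\int_{\mathbb R}e^\lambda\phi(\lambda)\,d\lambda\le3\int_{-\infty}^Be^\lambda\phi(\lambda)\,d\lambda .$$

*Proof.* We claim that $\phi(\lambda)\le\phi(B)e^{-3(\lambda-B)/2}$ for all $\lambda>B$. Otherwise there are $\lambda_1>B$ and $a\in[0,3/2)$ with $\phi(\lambda_1)=\phi(B)e^{-a(\lambda_1-B)}>0$. The concave function $\log\phi(\lambda)+a\lambda$ takes equal values at $B$ and $\lambda_1$, so it is nondecreasing on $(-\infty,B]$. The given density is then $e^{(2-a)\lambda}$ times a nondecreasing function. Its mean is at least $B-1/(2-a)>B-2$, a contradiction.

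The claim gives $\int_B^\infty e^\lambda\phi\le2e^B\phi(B)\le2\int_{-\infty}^Be^\lambda\phi$. ∎

## Appendix B Convergence proof for VRC

### B.1 Convergence tool

Each $H_t$ is concave. Hence every $\pi_t$ is $1$-strongly log-concave for $\|\cdot\|_\Theta$.

**Lemma B.1.** Every visit terminates. At termination, put
$$K=-\log\mathbb E_\pi e^{2\min(H-B,0)}\ge0.$$
Then:

1. the number of queries is between $1$ and $3+3K$;
2. every query point satisfies $\|z-w\|^2\le2KR^2/\Lambda$;
3. $\log\mathbb E_\pi e^H\le4.1-0.45K$.

*Proof.* Define $K$ by the same formula throughout the visit. It starts at $0$. It never decreases, because $H$ only decreases and $B$ only increases. Initially $\bar\lambda=-1/2$, so at least one query is made.

The $\theta$-marginal of $\rho_{H,B}$ has density $e^{2\min(H-B,0)+K}\le e^K$ with respect to $\pi$. Lemma 2.1(4) therefore gives
$$\|(z-w,\tilde y-\hat y)\|_\Theta^2\le2K,$$
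which proves item 2. The first inner product in (3.1) vanishes at $x=z$, so
$$h(z,\tilde y)\le\beta\|z-w\|\,\|\tilde y-\hat y\|\le\tfrac1{40}\|(z-w,\tilde y-\hat y)\|_\Theta^2\le K/20 .$$
The cap is raised only when $B-2<\bar\lambda<h(z,\tilde y)$. Thus at all times
$$B\le3+K/20.\tag{B.1}$$

In an iteration that does not raise the cap, the halfspace $\{\lambda\ge h(\theta)\}$ contains the centroid. The new cut removes this halfspace up to a null set. The unnormalized mass of $\rho_{H,B}$ is $\frac12e^{2B-K}$, so by Lemma 2.1(1), $K$ grows by at least $-\log(1-1/e)>0.45$. The number of queries is therefore at most $B+K/0.45\le3+3K$.

For termination, note that every cut is at least $-\beta(2+\|\hat y_i\|+\|y_i\|)$ on $\Theta$. Hence $K\le2B+K_0$ for a finite $K_0$ that is fixed during the visit. Together with (B.1), this bounds $K$ and the number of iterations.

For item 3, let $\phi(\lambda)=\pi(H\ge\lambda)$. It is log-concave by Lemma 2.1(2). The $\lambda$-marginal of $\rho_{H,B}$ is proportional to $e^{2\lambda}\phi(\lambda)$ on $(-\infty,B]$, so the stopping rule is the hypothesis of Lemma A.1. That lemma and Cauchy–Schwarz give
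$$\mathbb E_\pi e^H\le3\,\mathbb E_\pi e^{\min(H,B)}\le3e^{B-K/2}.$$
Now apply (B.1). ∎

We compare the algorithm with a fixed distribution $Q$. Draw $(X,\zeta)\sim\pi_0$, and let $Q$ be the law of
$$\big((1-\delta)x^*+\delta X,\ y^*+\zeta\big).$$
Only the $x$ block is contracted, while the $y$ block is merely translated. This is why the complexity contains $d$ rather than $\dim\Theta=nd$.

**Lemma B.2.** $\mathrm{KL}(Q\|\pi_0)\le d\log(1/\delta)+\frac\Lambda2(1+r^2/R^2)$.

*Proof.* Both distributions are products over the two blocks. The Gaussian shift in $y$ contributes $\Lambda\|y^*\|^2/(2\sigma^2)\le\Lambda/2$.

Let $V(x)=\Lambda\|x-x_0\|^2/(2R^2)$. At $x=(1-\delta)x^*+\delta x'$, the density ratio in the $x$ block is $\delta^{-d}e^{V(x)-V(x')}$. Since $V$ is convex and nonnegative, this ratio is at most $\delta^{-d}e^{V(x^*)}$. ∎

**Lemma B.3.** For a visit to component $i$, put $\xi=\langle\hat y_i-y_i^*,\ w-\mathbb E_Qx\rangle$. Then
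$$\mathbb E_QH\ge\frac{\beta\mu}2\|w-x^*\|^2-0.2K-0.1-5\beta\delta-\beta\xi .$$

*Proof.* Fix the run of the algorithm, so that expectations are over $Q$ only. Consider a cut at $z$, and write $\tilde g=g+\mu(z-c)$. Then
$$h(x,y^*+\zeta)/\beta=\langle\tilde g-y_i^*,z-x\rangle-\langle\hat y_i-y_i^*,w-x\rangle-\langle\zeta_i,z-w\rangle .$$
We have $\|\tilde g-y_i^*\|\le4$, and $\|x-x^*\|\le\delta$ under $Q$. By (2.2), the first inner product is at least
$$\mu\|z-x^*\|^2-5\delta\ \ge\ \tfrac\mu2\|w-x^*\|^2-\mu\|z-w\|^2-5\delta .$$
Lemma B.1(2) and $\mu R\le\sigma$ give $\beta\mu\|z-w\|^2\le0.1K$.

Let $z_1,\dots,z_m$ be the query points of the visit. Each $\beta\langle\zeta_i,z_j-w\rangle$ is a centered Gaussian with variance at most
$$\beta^2\cdot\frac{\sigma^2}\Lambda\cdot\frac{2KR^2}\Lambda=\frac K{200}.$$
By Lemma B.1(1), $\log m\le1.1+K$. Hence
$$\mathbb E_Q\max_j\beta\langle\zeta_i,z_j-w\rangle\le0.1\sqrt{K\log m}\le0.1K+0.1 .$$
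Take the minimum over the cuts and integrate with respect to $Q$. ∎

### B.2 Convergence analysis

**Proof of Theorem 3.1.** The normalizing constants telescope, so Lemma 2.1(3) gives
$$\sum_t\log\mathbb E_{\pi_t}e^{H_t}=\log\mathbb E_{\pi_0}e^{\sum_tH_t}\ge\sum_t\mathbb E_QH_t-\mathrm{KL}(Q\|\pi_0).$$
Insert Lemmas B.1–B.3. We have $5\beta\delta T\le\Lambda/4$ and $4.2T+d\log(1/\delta)\le4.2\Lambda$. Therefore, on every run,
$$\frac{\beta\mu}2\sum_t\|w_t-x^*\|^2+\frac14\sum_tK_t\le\Lambda\Big(5+\frac{r^2}{2R^2}\Big)+\beta\sum_t\xi_t.\tag{B.2}$$

The variables $\xi_t$ are bounded. Indeed, each $H_t$ is $\beta$-Lipschitz in $y$, so integration by parts gives $\|\hat y_t\|\le\sigma^2\beta T/\Lambda$. The pair $(w_t,\hat y_t)$ is determined before $i_t$ is drawn, and $\hat y_t-y^*\in Y$. Hence $\mathbb E\xi_t=0$.

Take expectations in (B.2). The first sum and convexity give the distance bound. The second sum gives $\mathbb E\sum_tK_t\le\Lambda(20+2r^2/R^2)$. Lemma B.1(1) and $T\le\Lambda$ then give the query bound. ∎

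### B.3 Complexity analysis

**Proof of Theorem 3.2.** For $0\le s\le S$, let $\mu_s=2^{s-S}$ and $R_s=2^{-s}$, and let $x_s^*$ solve (2.1) for $(\mu_s,c_s)$. Put
$$r_s=\|x_s-x_s^*\|,\qquad e_s=\|x_{s+1}-x_s^*\|,\qquad a_s=\mu_s\|x_s^*-c_s\|.$$
The update of the center means that
$$\mu_{s+1}(x-c_{s+1})=\mu_s(x-c_s)+\mu_s(x-x_{s+1}).\tag{B.3}$$
Apply (2.1) at stages $s$ and $s+1$, each tested at the other solution, and add the two inequalities. Monotonicity gives $\langle x_{s+1}^*-x_{s+1},\ x_s^*-x_{s+1}^*\rangle\ge0$. Hence
$$r_{s+1}^2+\|x_{s+1}^*-x_s^*\|^2\le e_s^2.\tag{B.4}$$

Theorem 3.1 applies conditionally at every stage, because $\|y^*\|\le\sqrt n$ and $\mu_sR_s=2^{-S}$. If $n=1$, then $y^*=0$, so $\sigma=2^{-S}$ is also admissible. The choice of $T$ gives
$$\mathbb Ee_s^2\le(10R_s^2+\mathbb Er_s^2)/44 .$$
Since $r_0\le1$, induction with (B.4) yields $\mathbb Er_s^2\le R_s^2$ and $\mathbb Ee_s^2\le R_s^2/4$.

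By (B.3) and (B.4), $a_{s+1}\le a_s+2\mu_se_s$. Since $a_0\le2^{-S}$, we obtain $\mathbb Ea_S\le(S+1)2^{-S}$. By (2.1), some $g^*\in\mathcal G(x_S^*)$ satisfies $\langle g^*,x_S^*-x\rangle\le a_S$ for all $x\in\mathcal X$. This gives $\mathrm{Gap}_{\rm VI}(x_S^*)\le a_S$ by monotonicity, and $\mathrm{Gap}(x_S^*)\le a_S$ by the subgradient inequalities. Both gaps are $2$-Lipschitz. Their expectations at $x_S$ are therefore at most
$$\mathbb Ea_S+2\,\mathbb Er_S\le(S+3)2^{-S}\le\varepsilon .$$

Each stage uses at most $69\,(T+d\log(4^ST))$ queries in expectation. There are $S=O(\log(1/\varepsilon))$ stages, and $2^S=O(\varepsilon^{-1}\log(1/\varepsilon))$. This gives both query bounds. ∎

**Proof of Theorem 3.3.** It suffices to produce a $\delta$-answer from $O(d)$ expected evaluations. We use finite differences at a random nearby point, as in [24].

Take $\eta\le\delta/(3\sqrt d)$, small enough that $z+[-2\eta,2\eta]^d$ lies in the given neighborhood. Draw $z'$ uniformly from $z+[-\eta,\eta]^d$. Let $D_j^+$ and $D_j^-$ be the forward and backward difference quotients of $F_i$ at $z'$ in coordinate $j$, with step $\eta'=\eta^2/(2d)$.

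The function is convex or concave along each coordinate, so $D_j^+-D_j^-$ has a fixed sign. Integrating along that coordinate and using $|D_j^\pm|\le1$ gives $\mathbb E|D_j^+-D_j^-|\le\eta'/\eta$. Redraw $z'$ until $\sum_j|D_j^+-D_j^-|\le\eta$. By Markov's inequality, this takes at most two trials in expectation.

Negate the $v$-coordinates of $D^+$, and let $g$ be the projection of the result onto the unit ball. Partial subgradients lie between the two difference quotients, so $\|g-g^\circ\|\le\eta$ for any $g^\circ\in\mathcal G_i(z')$. For $g'\in\mathcal G_i(x)$, we conclude that
$$\langle g-g',z-x\rangle\ge\langle g^\circ-g',z'-x\rangle-\eta-2\eta\sqrt d\ge-\delta .\qquad∎$$

## Appendix C Proof of the lower bounds

In this appendix $A^*$ denotes the conjugate transpose. A *standard* complex Gaussian vector or matrix has independent, circularly symmetric entries of variance one. Each entry $\zeta$ satisfies $\mathbb P(|\zeta|>t)=e^{-t^2}$.

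### C.1 Lower bound tool

The first lemma shows that low-rank observations of the summands leave a large block of the sum almost untouched.

**Lemma C.1.** Let $P_i,Q_i$, $i\in[n]$, be orthogonal projections on $\mathbb C^k$. Put
$$\bar r=\frac1n\sum_i(\operatorname{rank}P_i+\operatorname{rank}Q_i),\qquad\mathcal C(E)=\frac1n\sum_i\|(I-P_i)E(I-Q_i)\|_F^2 .$$
For every $\gamma\in(0,1)$ there are orthogonal projections $\Pi,\Pi'$, each of rank at least $k-\bar r/\gamma^2$, such that
$$\mathcal C(E)\ge(1-\gamma)^3\|\Pi E\Pi'\|_F^2\qquad\text{for all }E\in\mathbb C^{k\times k}.$$

*Proof.* For $\eta>0$, let $X$ maximize
$$\Psi(X)=(1-\gamma)\log\det(I+X^*X)-\mathcal C(X)-\eta\|X\|_F^2 .$$
Put $U=(I+XX^*)^{-1}$ and $V=(I+X^*X)^{-1}$. For complex $t$, maximality gives $\partial_t\partial_{\bar t}\Psi(X+tE)\le0$ at $t=0$. The corresponding derivative of the log-determinant is
$$\operatorname{tr}(VE^*E)-\operatorname{tr}(VE^*XVX^*E)=\operatorname{tr}(VE^*UE).$$
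Hence
$$(1-\gamma)\operatorname{tr}(VE^*UE)\le\mathcal C(E)+\eta\|E\|_F^2.\tag{C.1}$$

Let $s_1\ge s_2\ge\cdots$ be the singular values of $X$, and set
$$m=\sum_j\frac{s_j^2}{1+s_j^2}=\operatorname{tr}(I-U)=\operatorname{tr}(I-V).$$
Stationarity under real scaling of $X$ gives $\mathcal C(X)\le(1-\gamma)m$. The matrix $X-(I-P_i)X(I-Q_i)$ has rank at most $r_i=\operatorname{rank}P_i+\operatorname{rank}Q_i$. By the Eckart–Young theorem,
$$m\le r_i+\sum_{j>r_i}s_j^2\le r_i+\|(I-P_i)X(I-Q_i)\|_F^2 .$$
Averaging over $i$ gives $m\le\bar r+(1-\gamma)m$, so $m\le\bar r/\gamma$.

Let $\Pi$ and $\Pi'$ project onto the eigenspaces of $U$ and $V$ with eigenvalues at least $1-\gamma$. Each has corank at most $m/\gamma\le\bar r/\gamma^2$. The left side of (C.1) is at least $(1-\gamma)^3\|\Pi E\Pi'\|_F^2$. Finally, let $\eta\to0$ along a sequence on which the projections converge. ∎

### C.2 Hardness of a sum of linear systems

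**Lemma C.2.** There are absolute constants $\tau,c_1,k_0>0$ such that the following holds for all $k\ge k_0$ and $n\ge1$. Let $A_1,\dots,A_n\in\mathbb C^{k\times k}$ and $b\in\mathbb C^k$ be independent standard Gaussians, and put $A=n^{-1/2}\sum_iA_i$. Suppose an algorithm knows $b$, makes at most $c_1nk$ adaptive queries
$$(i,u,v)\mapsto(A_iv,\ A_i^*u),$$
and outputs $x$ with $\|x\|\le5\sqrt k$. Then $\mathbb P(\|Ax-b\|\le\tau)<1/2$.

*Proof.* Set $\gamma=e^{-56}$, $c_1=\gamma^3/4$ and $k_0=4/\gamma^3$. The constant $\tau\in(0,1)$ is chosen at the end.

Suppose the event $\mathcal S=\{\|Ax-b\|\le\tau\}$ has probability at least $1/2$. By fixing its random seed, we may assume that the algorithm is deterministic. Append $n$ queries that reveal every $A_ix$, so that $\mathcal S$ is determined by the transcript.

*Step 1: an independent Gaussian block.* Let $P_i$ and $Q_i$ project onto the spans of the vectors $u$ and $v$ sent to component $i$. All observations are linear, and each query is determined by earlier answers. Given the transcript, the matrices $A_i$ are therefore independent, and each is its conditional mean plus $(I-P_i)W_i(I-Q_i)$ with $W_i$ standard. So $A$ is conditionally Gaussian, with covariance form $\mathcal C$ as in Lemma C.1 and with
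$$\bar r\le2(c_1k+1)\le\gamma^3k .$$

Choose $\Pi,\Pi'$ by that lemma, as measurable functions of the transcript. This is possible because the admissible pairs form a compact-valued correspondence with closed graph. Both ranks are at least $(1-\gamma)k$. Splitting the covariance, we can realize
$$A=N+Z,\qquad Z=(1-\gamma)^{3/2}\,\Pi W\Pi',$$
where $W$ is standard and independent of the $\sigma$-field $\mathcal F$ generated by $b$, the transcript and $N$.

Unconditionally $A$ is standard, so $\mathbb E\|N\|_F^2+\mathbb E\|Z\|_F^2=k^2$. Also $\mathbb E\|Z\|_F^2\ge(1-\gamma)^5k^2$. Hence
$$\mathbb E\|N\|_F^2\le5\gamma k^2.\tag{C.2}$$

*Step 2: the determinant has many zeros.* Let $p(t)=\det((N+tZ)/\sqrt k)$. Let $\nu$ be its number of zeros in $|t|<1$, counted with multiplicity. Let $J(a)$ be the average of $\log|p|^2$ over the circle $|t|=a$. Jensen's formula gives
$$J(1)-J(\sqrt\gamma)\le\nu\log(1/\gamma)=56\nu .$$

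For fixed $t$ with $|t|=1$, the matrix $N+tZ$ is standard. Its squared absolute determinant is distributed as $\prod_{j\le k}\chi_j$ with $\chi_j\sim\mathrm{Gamma}(j,1)$. Chernoff's bound gives $\mathbb P(\chi_j\le je^{-s})\le e^{1-s}$ for $s\ge0$, so $\mathbb E(\log(j/\chi_j))_+\le2$. Since $\sum_j\log(k/j)\le k$, we get $\mathbb E(-J(1))_+\le3k$. Thus $J(1)\ge-24k$ with probability at least $7/8$.

The AM–GM inequality and concavity of the logarithm give
$$J(\sqrt\gamma)\le k\log\frac{\|N\|_F^2+\gamma\|Z\|_F^2}{k^2}.$$
By (C.2) and Markov's inequality, this is at most $k\log(48\gamma)\le-52k$ with probability at least $7/8$. Hence $\nu\ge k/2$ with probability at least $3/4$, and
$$\mathbb E[\nu\,\mathbb 1_{\mathcal S}]\ge k/8.\tag{C.3}$$

*Step 3: the matrix can still be nearly singular.* For a unit vector $w$, let $\ell$ be a unit normal to the hyperplane $A(w^\perp)$, chosen as a function of $A(I-ww^*)$. Then $w^*A^{-1}=\ell^*/(\ell^*Aw)$. Define
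$$\alpha(w)=|\ell^*Aw|=1/\|w^*A^{-1}\| .$$

Let $w$ be an $\mathcal F$-measurable unit vector in the range of $\Pi'$. Condition on $\mathcal F$ and on $Z(I-ww^*)$. Then $\ell^*Aw=m+\zeta$, where $m=\ell^*Nw$ is fixed and $\zeta=\ell^*Zw$ is a centered complex Gaussian of variance $s^2\le1$. Moreover,
$$w^*A^{-1}Zw=\frac\zeta{m+\zeta}.$$

If $s=0$, this ratio is zero. If $s>0$, its first absolute moment is bounded by an absolute constant, because $1/|\cdot|$ is locally integrable in the plane. Averaging over the phase of $\zeta$ shows that its mean is $\mathbb P(|\zeta|>|m|)=e^{-|m|^2/s^2}$. On the other hand, the symmetry of a disk gives
$$\mathbb P(|m+\zeta|\le\tau s)\ge e^{-|m|^2/s^2}(1-e^{-\tau^2}).$$
In both cases we obtain
$$\mathbb P(\alpha(w)\le\tau\mid\mathcal F)\ge\frac{\tau^2}2\,\mathbb E[w^*A^{-1}Zw\mid\mathcal F].\tag{C.4}$$

Summing $w^*A^{-1}Zw$ over an orthonormal basis of the range of $\Pi'$ gives $\operatorname{tr}(A^{-1}Z)$, which is therefore integrable. For $|t|=1$, the quantity
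$$\frac{tp'(t)}{p(t)}=\operatorname{tr}\big((N+tZ)^{-1}tZ\big)$$
has the same conditional law given $\mathcal F$. By Fubini's theorem it is almost surely integrable over the unit circle, so $p$ has no zero there. The argument principle now gives
$$\mathbb E[\operatorname{tr}(A^{-1}Z)\mid\mathcal F]=\mathbb E[\nu\mid\mathcal F].$$
Sum (C.4) over a basis, average over all bases, and use (C.3). For $w'$ uniform on the unit sphere of the range of $\Pi'$, this yields
$$\mathbb P(\mathcal S,\ \alpha(w')\le\tau)\ge\tau^2/16 .$$

*Step 4: contradiction.* Let $w$ be uniform on the unit sphere of $\mathbb C^k$ and independent of everything else. Take $w'=\Pi'w/\|\Pi'w\|$, and condition on $\mathcal F$, $A$ and $w'$. By Markov's inequality, $\|\Pi'w\|\ge1/2$ with probability at least $1/2$. Given $\Pi'w$, the sign symmetry of $(I-\Pi')w$ gives $\|w^*A^{-1}\|\ge\|(\Pi'w)^*A^{-1}\|$ with probability at least $1/2$. Hence
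$$\mathbb P(\mathcal S,\ \alpha(w)\le2\tau)\ge\tau^2/64.\tag{C.5}$$

Put $L=\sqrt{6\log(1/\tau)}$. Since $\|x\|\le5\sqrt k$, we have $\mathbb P(|w^*x|>5L)\le e^{-L^2/2}=\tau^3$. Outside this exception, the event in (C.5) implies
$$|\ell^*b|\le\tau+|\ell^*Ax|=\tau+\alpha(w)|w^*x|\le\tau(1+10L).$$
But $w$ is independent of $(A,b)$, so $\ell^*Aw$ and $\ell^*b$ are independent standard complex Gaussians. Therefore
$$\tau^2/64\le4\tau^4(1+10L)^2+\tau^3 .$$
This is false for a sufficiently small absolute constant $\tau$. ∎

### C.3 Complexity analysis

**Proof of Theorem 4.1.** Let
$$k=\Big\lfloor\min\Big\{\frac d4,\ \frac\tau{225\sqrt n\,\varepsilon}\Big\}\Big\rfloor .$$
For $C_0$ large enough, $k\ge\max\{k_0,2\log(50n)\}$. Let $\mathcal U$ and $\mathcal V$ be balls of radius $1/3$ in $\mathbb C^k\cong\mathbb R^{2k}$. If $4k<d$, enlarge the dimension of $\mathcal U$ with coordinates that the payoff ignores. With $A_i$ and $b$ as in Lemma C.2, define
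$$F_i(u,v)=\frac1{5\sqrt k}\operatorname{Re}\,u^*\Big(A_iv-\frac b{15\sqrt{nk}}\Big).$$
In terms of $x=15\sqrt k\,v$, which ranges over $\|x\|\le5\sqrt k$, the average payoff is
$$f=\frac{\operatorname{Re}\,u^*(Ax-b)}{75k\sqrt n}.$$

Each of the following events fails with probability at most $1/25$.

- $\max_i\|A_i\|\le5\sqrt k$. The usual Gaussian norm bound gives failure probability at most $2ne^{-k/2}$.
- $\|b\|\le5\sqrt k$. This is Markov's inequality.
- $\|A^{-1}b\|\le5\sqrt k$. The kernel of $[A\ \ b]$ is a uniformly random line, so $(1+\|A^{-1}b\|^2)^{-1}\sim\mathrm{Beta}(1,k)$.

On their intersection, the instance satisfies Assumption 2.1. Moreover, $A^{-1}b$ is feasible, so $\max_vf(\hat u,v)\ge0$ for every $\hat u$. Hence
$$\mathrm{Gap}(\hat u,\hat v)\ge\frac{\|A(15\sqrt k\,\hat v)-b\|}{225k\sqrt n}.$$
An algorithm for (1.1) therefore reaches residual at most $\tau$ with probability at least $\frac23\cdot\frac{22}{25}>\frac12$. Each of its queries, including the function value, is simulated by one query of Lemma C.2. So it needs more than $c_1nk$ queries. ∎

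**Lemma C.3.** For $\varepsilon\le\varepsilon_0$, we have $\mathcal Q(n,d,\varepsilon)=\Omega(\min\{n,\varepsilon^{-2}\})$.

*Proof.* This is the standard sampling argument. Let $a>0$ be a small constant, and put $m=\min\{n,\lfloor a\varepsilon^{-2}\rfloor\}$. At least one query is always needed, so we may assume that $m$ exceeds a large constant.

Draw independent uniform signs $s_1,\dots,s_m$, with sum $\Sigma$. On the ball of radius $1/2$, use $\lfloor n/m\rfloor$ copies of each function $s_jx_1$, and let the remaining components be zero. If $\Sigma\hat x_1\ge0$, the gap is at least $|\Sigma|/(4m)$.

After at most $am$ queries, the sum of the revealed signs has second moment at most $am$. Its magnitude exceeds $a^{1/4}\sqrt m$ with probability at most $\sqrt a$. The unrevealed signs are independent of the output. By the Berry–Esseen theorem, with probability $1/2-O(a^{1/4}+m^{-1/2})$ their sum has the sign of $\hat x_1$ (say positive if $\hat x_1=0$) and magnitude above $5a^{1/4}\sqrt m$. Since $4m\varepsilon\le4\sqrt{am}$, the gap exceeds $\varepsilon$ with probability greater than $1/3$. ∎

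**Proof of Theorem 4.2.**

*Upper bound.* Stochastic mirror descent reaches expected gap $\varepsilon$, in either sense, with $O(\varepsilon^{-2})$ unbiased bounded operator samples [1, 2]. Theorem 3.2 gives the term $d+\sqrt n/\varepsilon$. Its last statement, applied to the single operator $\mathcal G$, gives $O(nd\log^2(1/\varepsilon))$ component queries. Run the cheapest of the three methods with accuracy $\varepsilon/6$, and stop it at six times its expected query bound. By Markov's inequality it succeeds with probability at least $2/3$.

*Lower bound.* Write $M\le M_1+M_2$, where
$$M_1=\min\{d,\varepsilon^{-2}\},\qquad M_2=\min\{\varepsilon^{-2},\ \sqrt n/\varepsilon,\ nd\}.$$
Minimizing one Lipschitz convex function on a Euclidean ball takes $\Omega(M_1)$ first-order queries, even for bounded-error randomized algorithms [25]. Taking identical components gives $\mathcal Q=\Omega(M_1)$.

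If the hypothesis of Theorem 4.1 holds, then $\mathcal Q=\Omega(M_2)$. Otherwise $M_2=O(\log(2n)\min\{n,\varepsilon^{-2}\})$, and Lemma C.3 applies.

*Variational gap.* On the instances of Theorem 4.1 and Lemma C.3, the two gaps coincide. For convex minimization, suppose $\mathrm{Gap}_{\rm VI}(\hat x)\le\varepsilon$. Integrating along the segment from $\hat x$ to a minimizer gives
$$f(\hat x)-\min f\le\int_0^1\min\{1,\varepsilon/s\}\,ds=\varepsilon\Big(1+\log\frac1\varepsilon\Big).$$
So the term $M_1$ is also necessary for the variational gap, up to logarithmic factors. ∎
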